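\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\nb}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\hci}{\hat C_i}
\newcommand{\hV}{\hat V^*_i}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\tr}{Tr}

\title{A short proof of the sharp error estimate for Optimal-PhiBE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

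\begin{abstract}
Optimal-PhiBE replaces the drift and diffusion in a Hamilton--Jacobi--Bellman equation by finite differences of the moments of sampled increments. The main theorem of Zhu, Zhang and Zhang asserts that the $i$-th order equation approximates the optimal value function uniformly to order $\dt^i$, also when the diffusion is degenerate. We give a short error analysis that rests on one Taylor expansion and one inequality for a smoothed distance. It uses no regularity estimate for either value function. It proves the deterministic part of the theorem with a constant four times smaller, and it gives the order $\dt^i$ for uniformly elliptic diffusions and $\dt^{i/2}$ in general. The stochastic part cannot be proved as originally stated, because it is false: for every $i$, an example with smooth, compactly supported data has error of exact order $\dt^{i/2}$.
\end{abstract}

\maketitle

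\section{Introduction}

In continuous-time reinforcement learning, the state follows an unknown stochastic differential equation and is observed only at multiples of a time step $\dt$. The drift and diffusion in the Hamilton--Jacobi--Bellman (HJB) equation are therefore unavailable, while the first two moments of the increments can be estimated from data. Zhu, Zhang and Zhang \cite{ZZZ} insert finite differences of these moments into the HJB equation and call the result \emph{Optimal-PhiBE}. Their main theorem \cite[Theorem 3.4]{ZZZ} bounds the distance between the solution $\hV$ of the $i$-th order equation and the optimal value function $V^*$ by an explicit multiple of $\dt^i$.

Their proof has five lemmas. It expands the Fokker--Planck equation, derives gradient estimates for backward Kolmogorov equations, bounds the approximate coefficients and their gradients, proves that $V^*$ is Lipschitz by iterating the Burkholder--Davis--Gundy inequality, and then doubles variables with a quadratic penalty. The Lipschitz bound is needed in the last step, to control the distance between the two points at which the maximum is attained.

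In this paper we penalize with a multiple of
\[
\rho(x,y)=\sqrt{|x-y|^2+\delta^2}.
\]
Every term produced by the separation of $x$ and $y$ is then at most linear in $\rho$, and the discount absorbs it. The two points need not be close, so no regularity theory is required. What remains is to compare the coefficients, and for this we apply Taylor's formula to a function of one real variable.

The statement of the theorem also needs a correction. Lemma A.3 of \cite{ZZZ} is stated with a bound linear in $\nrm{\sigma-\hat\sigma}$, but it is applied with the covariance error $\nrm{\Sigma-\hat\Sigma}$ in that place. The last display of its proof contains the \emph{square root} of the covariance error. We show that this square root cannot be removed. Thus we prove the deterministic part of the theorem at full strength, disprove the stochastic part as stated, and replace it by an estimate of optimal order under the same hypotheses.

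\subsection{Related Work}

\subsubsection{Error analysis of PhiBE}
PhiBE was introduced for policy evaluation in \cite{Zhu}. The idea of comparing coefficients by a Taylor expansion in time comes from \cite{Zhu,ZZZ}, and we keep it. Later analyses include \cite{YZYZ}, which treats the first-order equation with $C^3$ data and a uniformly elliptic covariance independent of the action, and \cite{BHYZ}, which treats a first-order mean-field version through derivative estimates for the values of fixed policies. Here, as in \cite{ZZZ}, the order is arbitrary, the diffusion may be controlled and degenerate, and the value function need not be differentiable.

\subsubsection{Continuous dependence for HJB equations}
Estimates of the same kind as our Lemma~\ref{lem:stab} are classical. For value functions they follow from synchronous coupling \cite{Kr80}, provided both sets of coefficients define well-posed dynamics. For H\"older continuous viscosity solutions they are proved by Jakobsen and Karlsen \cite{JK}, where the regularity is a separate result. Our argument needs neither the approximate dynamics nor that regularity.

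Its ingredients are known. Non-quadratic penalties are used to prove regularity in \cite{IL}, and smoothed powers of the distance appear in \cite{GMS}. The relation between doubling and coupling is developed in \cite{PP,DFKN}. Since $\rho$ is the distance from $(x,0)$ to $(y,\delta)$, our computation is also related to Krylov's device of deducing continuous dependence from a Lipschitz estimate in one more variable \cite{Kr05}. The inequalities for matrix square roots go back to \cite{PS,vHA}, and we reprove the case we need. Beyond basic It\^o calculus, the upper bound quotes only the Crandall--Ishii lemma \cite{CIL}, which \cite{ZZZ} also uses. The deterministic case does not need it.

\subsection{Contributions}
\begin{itemize}
\item We give one short proof of an error estimate covering deterministic, degenerate and uniformly elliptic dynamics. It needs fewer assumptions than \cite{ZZZ} and no upper bound on $\dt$.
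\item We recover the deterministic bound of \cite{ZZZ} with a better constant. For uniformly elliptic diffusions and small $\dt$ we recover the stochastic bound, with a necessary dependence on the ellipticity constant.
\item We show that the optimal order under the hypotheses of \cite[Theorem 3.4]{ZZZ} is $\dt^{i/2}$, for every $i\ge1$.
\end{itemize}
The results of \cite{ZZZ} on the induced feedback policy and on the linear-quadratic regulator are not considered here.

\subsection{Organization}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:error} states the error estimate and compares it with the original one. Section~\ref{sec:circle} presents the counterexample. The proofs are in Appendix~\ref{sec:proofs}.

\section{The Problem Setting}\label{sec:setting}

\subsection{Classical Optimal Control Setting}
Let $\A$ be a compact action space and $B$ a Brownian motion in $\R^n$. The state $s_t\in\R^d$ and the optimal value function are given by
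\begin{equation}\label{eq:sde}
ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t,\qquad
V^*(s)=\sup_{(a_t)}\E\Big[\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt\,\Big|\,s_0=s\Big],
\end{equation}
where $\beta>0$ and $r,b,\sigma$ are continuous in $a$. Put $\Sigma=\sigma\sigma^\top$ and $\mL=b\cdot\nb+\frac12\Sigma:\nb^2$. Derivatives are taken in the state, and $\mL$ acts entrywise with the action frozen. For bounded data that are Lipschitz in $s$ uniformly in $a$, the function $V^*$ is the unique solution of
\begin{equation}\label{eq:hjb}
\beta V^*=\sup_{a\in\A}\{r+\mL V^*\};
\end{equation}
see \cite{FS}. As in \cite{ZZZ}, we start from this characterization. Throughout, \emph{solution} means bounded continuous viscosity solution.

We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\nrm{\cdot}$ for the supremum of $|\cdot|$ over $(s,a)$. Following \cite[proof of Lemma A.5]{ZZZ}, we set $|\nb\sigma|^2=\sum_{j,k,l}(\partial_l\sigma_{jk})^2$. Hence $|\sigma(x,a)-\sigma(y,a)|_F\le\nrm{\nb\sigma}|x-y|$.

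\subsection{Optimal-PhiBE}
Fix $i\ge1$. Let $a^{(i)}_1,\dots,a^{(i)}_i$ be determined by
\begin{equation}\label{eq:weights}
\sum_{j=1}^i a^{(i)}_j j=1,\qquad \sum_{j=1}^i a^{(i)}_j j^k=0\quad(2\le k\le i),
\end{equation}
and define
\[
D_ig=\frac1\dt\sum_{j=1}^i a^{(i)}_j\big(g(j\dt)-g(0)\big),\qquad
\hci=\frac1{(i+1)!}\sum_{j=1}^i|a^{(i)}_j|\,j^{i+1}.
\]

\begin{definition}[Optimal-PhiBE, \cite{ZZZ}]
Let $s_t$ solve \eqref{eq:sde} with $s_0=s$ and the constant action $a$. With $D_i$ acting in the variable $t$, set
\[
\hat b_i(s,a)=D_i\,\E[s_t-s],\qquad \hat\Sigma_i(s,a)=D_i\,\E[(s_t-s)(s_t-s)^\top],
\]
except that $\hat\Sigma_i=0$ if $\Sigma\equiv0$. The $i$-th order Optimal-PhiBE is
\begin{equation}\label{eq:phibe}
\beta\hV=\sup_{a\in\A}\Big\{r+\hat b_i\cdot\nb\hV+\tfrac12\hat\Sigma_i:\nb^2\hV\Big\}.
\end{equation}
\end{definition}

\section{Error Analysis of Optimal-PhiBE}\label{sec:error}

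\subsection{The error estimate}

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[a)] The functions $r,b,\sigma$ and their gradients in $s$ are bounded.
\item[b)] The function $\mL^ib$ is bounded. If $\Sigma\not\equiv0$, so are $\mL^i\Sigma$ and $h_i=\mL^i(bs^\top)-(\mL^ib)s^\top$.
\end{itemize}
\end{assumption}

The iterates are understood classically: each function to which $\mL$ is applied is $C^2$ in $s$, or $C^1$ if $\Sigma\equiv0$. This is \cite[Assumption 2]{ZZZ} without its bounds on the gradients of $\mL^ib$, $\mL^i\Sigma$ and $h_i$. We use the constants
\begin{align*}
\lambda&=\nrm{\nb b}+\tfrac12\nrm{\nb\sigma}^2, &
m&=i\dt\nrm b+\sqrt{d\,i\dt\nrm\Sigma},\\
\eps_b&=\hci\nrm{\mL^ib}\,\dt^i, &
\eps_\Sigma&=\hci\big(\nrm{\mL^i\Sigma}+2\nrm{h_i}+2m\nrm{\mL^ib}\big)\dt^i,
\end{align*}
except that $\eps_\Sigma=0$ if $\Sigma\equiv0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\beta>\lambda$, and let $\kappa\ge0$ be such that $\Sigma\succeq\kappa I$ everywhere. For every $\dt>0$, every solution of \eqref{eq:phibe} satisfies
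\begin{equation}\label{eq:main}
\nrm{\hV-V^*}\le\frac{\nrm{\nb r}}{\beta(\beta-\lambda)}
\Big[\eps_b+3\sqrt{d\beta}\,\min\Big\{\sqrt{\eps_\Sigma},\frac{\eps_\Sigma}{\sqrt\kappa}\Big\}\Big],
\end{equation}
where the minimum means $\sqrt{\eps_\Sigma}$ if $\kappa=0$. In particular, as $\dt\to0$, the error is $O(\dt^i)$ if $\Sigma\equiv0$ or $\kappa>0$, and $O(\dt^{i/2})$ in all cases.
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The choice $\kappa=0$ is always allowed. Like the original theorem, Theorem~\ref{thm:main} concerns a given solution of \eqref{eq:phibe}. It does not require uniqueness; on existence, see Remark~\ref{rem:exist}.

\subsection{Comparison with the original statement}
In \cite{ZZZ}, $L_\beta=\beta-\nrm{\nb b}$ if $\sigma$ is constant. Otherwise $L_\beta=\beta-(\ln2)/\tau$, where $\tau>0$ satisfies
\begin{equation}\label{eq:tau}
\tau\nrm{\nb b}+\tau^{1/2}C_d\nrm{\nb\sigma}\le\tfrac12
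\end{equation}
and $C_d\ge1$ is a Burkholder--Davis--Gundy constant. For $L_\beta>0$ and $i\dt\le3$, Theorem 3.4 of \cite{ZZZ} asserts that
\begin{equation}\label{eq:claim}
\nrm{\hV-V^*}\le\frac{4\hci\nrm{\nb r}}{\beta L_\beta}\big[\nrm{\mL^ib}+S_i\big]\dt^i,
\end{equation}
where $S_i=0$ if $\Sigma\equiv0$, and otherwise
\[
S_i=6\sqrt{dL_\beta+d\nrm{\nb b}+d^2\nrm{\nb\sigma}^2}\;\big(\nrm{\mL^i\Sigma}+\nrm{h_i}+3\nrm b\big).
\]

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and let $L_\beta>0$. Then $\beta-\lambda\ge L_\beta$, so Theorem~\ref{thm:main} applies. Moreover:
\begin{itemize}
\item[a)] If $\Sigma\equiv0$, then \eqref{eq:claim} holds for every $\dt>0$, with $\hci$ in place of $4\hci$.
\item[b)] If $\Sigma\succeq\kappa I$ with $\kappa>0$, and $m\nrm{\mL^ib}\le3\nrm b$, then \eqref{eq:claim} holds with $\hci$ in place of $4\hci$ and $S_i/\sqrt\kappa$ in place of $S_i$. In particular it holds unchanged if also $\kappa\ge1/16$.
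\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{pf:cor}. The condition on $m$ holds for all small $\dt$. Its only purpose is to reproduce the term $3\nrm b$ in $S_i$.

\begin{remark}\label{rem:kappa}
Some dependence on $\kappa$ is necessary, even for constant coefficients. Take $d=i=1$, a single action, $b=1$, $\Sigma=\dt$, $\beta=1/\dt$ and $r(s)=\cos(s/\dt)$. Then $\hat b_1=1$ and $\hat\Sigma_1=2\dt$. Substitution shows that $V^*$ and $\hat V^*_1$ are
\[
\dt\,\frac{c\cos(s/\dt)-\sin(s/\dt)}{1+c^2}
\]
with $c=3/2$ and $c=2$ respectively. They differ by $4\dt/65$ at $s=0$, whereas the right-hand side of \eqref{eq:claim} is $48\,\dt^{3/2}$.
\end{remark}

\section{Brownian Motion on Circles}\label{sec:circle}

\subsection{The problem setting}
Let $d=2$, $n=1$ and $\A=[-1,1]$. Let $J$ be the rotation by $\pi/2$, and let $\chi\ge0$ be a smooth radial function with compact support that equals $1$ on $\{|s|\le2\}$. Consider
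\begin{equation}\label{eq:example}
b(s)=-\tfrac12\chi(s)^2s,\qquad\sigma(s)=\chi(s)Js,\qquad r(s,a)=a\,\chi(s)(|s|^2-1).
\end{equation}
The data are smooth and compactly supported, so all hypotheses of \cite[Theorem 3.4]{ZZZ} hold when $\beta$ is large and $i\dt\le3$. By It\^o's formula,
\begin{equation}\label{eq:rotation}
s_t=\cos(\chi(s)B_t)\,s+\sin(\chi(s)B_t)\,Js .
\end{equation}
Thus $|s_t|$ is constant, and $V^*(s)=\beta^{-1}\max_a r(s,a)=\beta^{-1}\chi(s)\big||s|^2-1\big|$.

\subsection{Error analysis}

\begin{theorem}\label{thm:lower}
For the data \eqref{eq:example}, every $i\ge1$ and all $\beta,\dt>0$, one has $\hat\Sigma_i\succeq0$, and \eqref{eq:phibe} has a unique solution. Moreover,
\[
\liminf_{\dt\to0}\ \dt^{-i/2}\nrm{\hV-V^*}\ \ge\ \frac1{4\beta^{3/2}}\sqrt{\frac{2(2^i-2^{-i})}{i+1}}\ >0 .
\]
Hence \eqref{eq:claim} is false in general, and the exponent $i/2$ in Theorem~\ref{thm:main} is optimal.
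\end{theorem}

The proof is in Appendix~\ref{pf:lower}. The mechanism is geometric. The true noise is tangent to the circle, but a sampled increment is a chord. Optimal-PhiBE reads the radial part of the chord as a radial diffusion with variance of order $\dt^i$. Since $V^*$ has a kink along the unit circle, this diffusion changes the value by an amount of order $\dt^{i/2}$.

\begin{remark}\label{rem:exist}
For other degenerate dynamics, a higher-order equation may have no solution. Take $ds^1_t=\sin(s^1_t)\,dt$, $ds^2_t=dB_t$ and $i=2$. The weights are $2$ and $-\frac12$, and Taylor's formula gives
\[
(\hat\Sigma_2)_{11}=-2\sin^2(s^1)\cos(s^1)\,\dt^2+O(\dt^3).
\]
This is negative at $s^1=\pi/4$ for small $\dt$. As shown in Appendix~\ref{pf:main}, a solution can exist only if $\hat\Sigma_i\succeq0$ everywhere.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
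Adding zero columns to $\sigma$, we may assume $n\ge d$. We use three lemmas, proved in Appendices~\ref{pf:coef}--\ref{pf:stab}.

\begin{lemma}\label{lem:coef}
Under Assumption~\ref{ass}, $\nrm{\hat b_i-b}\le\eps_b$ and $\nrm{\hat\Sigma_i-\Sigma}\le\eps_\Sigma$.
\end{lemma}

\begin{lemma}\label{lem:root}
Let $\sigma\in\R^{d\times n}$ with $n\ge d$ and $\sigma\sigma^\top\succeq\kappa I$. If $\hat\Sigma\succeq0$ and $|\hat\Sigma-\sigma\sigma^\top|\le\eps$, then there is $\hat\sigma\in\R^{d\times n}$ with $\hat\sigma\hat\sigma^\top=\hat\Sigma$ and $|\hat\sigma-\sigma|_F\le\sqrt d\min\{\sqrt\eps,\eps/\sqrt\kappa\}$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{ass}\,a) hold and let $\beta>\lambda$. Suppose that $|\hat b-b|\le\eps_b$ and $|\hat\sigma-\sigma|_F\le\eps_\sigma$ everywhere, and that $\hat b$ and $\hat\Sigma=\hat\sigma\hat\sigma^\top$ are continuous in $s$, uniformly in $a$. If $\hat V$ solves \eqref{eq:hjb} with $(\hat b,\hat\Sigma)$ in place of $(b,\Sigma)$, then
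\[
\nrm{\hat V-V^*}\le\frac{\nrm{\nb r}}{\beta(\beta-\lambda)}\big(\eps_b+3\sqrt\beta\,\eps_\sigma\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solutions of \eqref{eq:sde} with the same constant action, started at $x$ and $y$, satisfy $\E|s^x_t-s^y_t|^2\le e^{2\lambda t}|x-y|^2$ by It\^o's formula and Gr\"onwall's inequality. Their increments on $[0,i\dt]$ are uniformly bounded in $L^2$. Hence $\hat b_i$ and $\hat\Sigma_i$ are continuous in $s$, uniformly in $a$.

The existence of a solution forces $\hat\Sigma_i\succeq0$. Indeed, suppose that $v^\top\hat\Sigma_i(\cdot,a)v<0$ at some point $s$, and hence on a ball around $s$. For large $N$, the function $\hV+N|\cdot-s|^2$ attains its minimum at a point $y$ of that ball. It still has a minimum at $y$ after we add $M(v^\top(\cdot-y))^2$ with $M>0$. The supersolution inequality gives $\beta\hV(y)\ge-C-Mv^\top\hat\Sigma_i(y,a)v$ with $C$ independent of $M$, which is impossible for large $M$.

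Lemmas~\ref{lem:coef} and~\ref{lem:root} now give, at each $(s,a)$, a factor $\hat\sigma$ of $\hat\Sigma_i$ with
\[
|\hat\sigma-\sigma|_F\le\eps_\sigma:=\sqrt d\min\{\sqrt{\eps_\Sigma},\eps_\Sigma/\sqrt\kappa\}.
\]
Lemma~\ref{lem:stab}, which requires no regularity of $\hat\sigma$ itself, yields \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coef}}\label{pf:coef}
\begin{proof}
By \eqref{eq:weights}, $D_ig=g'(0)$ for polynomials $g$ of degree at most $i$. Taylor's formula therefore gives, for vector- or matrix-valued $g\in C^{i+1}$,
\begin{equation}\label{eq:taylor}
|D_ig-g'(0)|\le\hci\,\dt^i\sup_{0\le t\le i\dt}|g^{(i+1)}(t)|.
\end{equation}
Fix $(s,a)$ and take $g(t)=\E f(s_t)$, with $f(x)=x-s$ or $f(x)=(x-s)(x-s)^\top$. By Dynkin's formula, $g^{(k)}(t)=\E\,\mL^kf(s_t)$ for $k\le i+1$. (If $\Sigma\equiv0$, this is the chain rule. Otherwise the required integrability is evident when $i=1$ or when $b,\Sigma$ have bounded derivatives up to order $2i$, and Appendix~\ref{pf:dynkin} shows that it always holds.)

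For $f(x)=x-s$ we have $\mL f=b$ and $\mL^{i+1}f=\mL^ib$, so \eqref{eq:taylor} is the first claim. The second claim is trivial if $\Sigma\equiv0$. Otherwise take $f(x)=(x-s)(x-s)^\top$, for which
\begin{align*}
\mL f&=\Sigma+b\,(x-s)^\top+(x-s)\,b^\top,\\
\mL^{i+1}f&=\mL^i\Sigma+h_i+h_i^\top+(\mL^ib)(x-s)^\top+(x-s)(\mL^ib)^\top .
\end{align*}
Thus $g'(0)=\Sigma(s,a)$. Since $\E|s_t-s|\le m$ for $t\le i\dt$ by the It\^o isometry, \eqref{eq:taylor} gives the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:root}}\label{pf:root}
\begin{proof}
Let $P=(\sigma\sigma^\top)^{1/2}$ and $Q=\hat\Sigma^{1/2}$. The singular value decomposition gives $\sigma=PU$ with $UU^\top=I$. Put $\hat\sigma=QU$, so that $\hat\sigma\hat\sigma^\top=\hat\Sigma$ and $|\hat\sigma-\sigma|_F=|Q-P|_F$. If $(Q-P)v=\mu v$ and $|v|=1$, the identity $Q^2-P^2=Q(Q-P)+(Q-P)P$ gives
\[
\eps\ge|\mu|\,(v^\top Qv+v^\top Pv)\ge|\mu|\max\{|\mu|,\sqrt\kappa\}.
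\]
So each of the $d$ eigenvalues of $Q-P$ has modulus at most $\min\{\sqrt\eps,\eps/\sqrt\kappa\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{pf:stab}
We recall the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL}. Let $u,v$ be continuous, let $\varphi$ be $C^2$, and suppose that $u(x)-v(y)-\varphi(x,y)$ has a local maximum at $(x,y)$. For every $\eta>0$ there are symmetric matrices $X,Y$ such that, at this point,
\begin{equation}\label{eq:CI}
(\nb_x\varphi,X)\in\bar J^{2,+}u(x),\qquad(-\nb_y\varphi,Y)\in\bar J^{2,-}v(y),\qquad
\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\preceq\nb^2\varphi+\eta I .
\end{equation}
The upper bound in \cite{CIL} is $\nb^2\varphi+\gamma(\nb^2\varphi)^2$ with $\gamma>0$ arbitrary, and we have taken $\gamma$ small. The sets $\bar J^{2,\pm}$ are the closed semijets. The sub- and supersolution inequalities hold on them whenever the equation is continuous in its arguments, as both of ours are.

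\begin{proof}[Proof of Lemma~\ref{lem:stab}]
For functions of $(x,y)$, define
\[
\mG^a\varphi=b(x,a)\cdot\nb_x\varphi+\hat b(y,a)\cdot\nb_y\varphi+\tfrac12\tr(G^\top\nb^2\varphi\,G),
\qquad G=\begin{pmatrix}\sigma(x,a)\\ \hat\sigma(y,a)\end{pmatrix}.
\]
Let $\delta>0$ and $\rho=\sqrt{|x-y|^2+\delta^2}$. As a function of $x-y$, $\rho$ has gradient of norm at most $1$ and Hessian at most $I/\rho$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
\mG^a\rho&\le|b(x,a)-\hat b(y,a)|+\frac{|\sigma(x,a)-\hat\sigma(y,a)|_F^2}{2\rho}\\
&\le\nrm{\nb b}\,\rho+\eps_b+\frac{(\nrm{\nb\sigma}\,\rho+\eps_\sigma)^2}{2\rho}
\ \le\ \lambda\rho+c_\delta,
\end{aligned}
\end{equation}
where $c_\delta=\eps_b+\nrm{\nb\sigma}\eps_\sigma+\eps_\sigma^2/(2\delta)$.

Take $K>\nrm{\nb r}/(\beta-\lambda)$ and $\eta>0$, and set $\varphi=K\rho+\eta\sqrt{1+|x|^2}$. Since $\varphi\to\infty$ at infinity, $V^*(x)-\hat V(y)-\varphi(x,y)$ attains its maximum at some $(x,y)$. Subtract the supersolution inequality for $\hat V$ from the subsolution inequality for $V^*$, using the jets in \eqref{eq:CI}. The matrix inequality there gives
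\[
\Sigma(x,a):X-\hat\Sigma(y,a):Y\le\tr(G^\top\nb^2\varphi\,G)+\eta|G|_F^2 .
\]
The coefficients and the first two derivatives of $\sqrt{1+|x|^2}$ are bounded. Hence \eqref{eq:key} gives, with $C$ independent of $\eta$,
\begin{align*}
\beta\big(V^*(x)-\hat V(y)\big)&\le\sup_a\Big\{r(x,a)-r(y,a)+\mG^a\varphi+\tfrac\eta2|G|_F^2\Big\}\\
&\le\nrm{\nb r}\,\rho+K(\lambda\rho+c_\delta)+C\eta\ \le\ \beta K\rho+Kc_\delta+C\eta .
\end{align*}
The term $\beta K\rho$ cancels against the penalty, so the maximum is at most $(Kc_\delta+C\eta)/\beta$. Comparing with the value at an arbitrary diagonal point $(s,s)$ and letting $\eta\to0$, we get
\begin{equation}\label{eq:delta}
V^*(s)-\hat V(s)\le\frac K\beta(\beta\delta+c_\delta).
\end{equation}
Since $\nrm{\nb\sigma}^2\le2\lambda<2\beta$,
\[
\inf_{\delta>0}(\beta\delta+c_\delta)=\eps_b+\big(\nrm{\nb\sigma}+\sqrt{2\beta}\big)\eps_\sigma\le\eps_b+3\sqrt\beta\,\eps_\sigma .
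\]
Now let $K\downarrow\nrm{\nb r}/(\beta-\lambda)$. Inequality \eqref{eq:key} remains true when the two sets of coefficients are exchanged, so the same argument bounds $\hat V-V^*$.
\end{proof}

\begin{remark}
If $\hat b$ and $\hat\sigma$ are continuous and uniformly Lipschitz in $s$, then $\hat V$ is a value function, and It\^o's formula can replace \eqref{eq:CI}. Run both dynamics from $s$ with the same control and the same Brownian motion. Applying \eqref{eq:key} to $e^{-\beta t}\rho(s_t,\hat s_t)$ gives
\[
(\beta-\lambda)\,\E\int_0^\infty e^{-\beta t}\rho(s_t,\hat s_t)\,dt\le\delta+c_\delta/\beta .
\]
The two payoffs differ by at most $\nrm{\nb r}$ times this expectation, and \eqref{eq:delta} follows.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}
\begin{proof}
If $\sigma$ is constant, then $L_\beta=\beta-\lambda$. Otherwise \eqref{eq:tau} gives $\tau^{1/2}\nrm{\nb\sigma}\le\frac12$, and so
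\[
\tau\lambda\le\tau\nrm{\nb b}+\tau^{1/2}\nrm{\nb\sigma}\le\tfrac12<\ln2 .
\]
In both cases $\beta-\lambda\ge L_\beta$. Part a) is \eqref{eq:main} with $\eps_\Sigma=0$.

For b), the condition on $m$ gives $\eps_\Sigma\le2\hci(\nrm{\mL^i\Sigma}+\nrm{h_i}+3\nrm b)\dt^i$. Since $\sqrt{z+\lambda}/z$ decreases in $z>0$,
\[
\frac{3\sqrt{d\beta}}{\beta-\lambda}\,\eps_\Sigma\le\frac{3\sqrt{d(L_\beta+\lambda)}}{L_\beta}\,\eps_\Sigma\le\frac{\hci S_i}{L_\beta}\,\dt^i .
\]
Inserting this into \eqref{eq:main} proves b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
\textbf{The coefficients.} Let $q(u)=\sum_ja^{(i)}_j(1-e^{-ju})$. By \eqref{eq:weights}, $q'(u)=1+O(u^i)$. So $1-q'(u)$ is a polynomial in $z=e^{-u}$ of degree at most $i$ that vanishes to order $i$ at $z=1$. It equals $1$ at $z=0$, whence $q'(u)=1-(1-e^{-u})^i$. Put $p(u)=4q(u/2)-q(2u)$. Then $p(0)=q(0)=0$ and
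\[
p'(u)=2\big[(1-e^{-2u})^i-(1-e^{-u/2})^i\big].
\]
Thus $p$ and $q$ are positive on $(0,\infty)$, and
\begin{equation}\label{eq:mu}
\mu:=\frac{p(\dt)}\dt=\frac{2(2^i-2^{-i})}{i+1}\,\dt^i+O(\dt^{i+1}).
\end{equation}
For a centered Gaussian variable $Z$ of variance $v$, we have $\E\cos Z=e^{-v/2}$, $\E[(\cos Z-1)\sin Z]=0$, and
\[
\E\sin^2Z=\tfrac12(1-e^{-2v}),\qquad\E(\cos Z-1)^2=2(1-e^{-v/2})-\tfrac12(1-e^{-2v}).
\]
With $u=\chi(s)^2\dt$, formula \eqref{eq:rotation} therefore gives
\[
\hat b_i=-\frac{q(u/2)}\dt\,s,\qquad
\hat\Sigma_i=\frac{p(u)}{2\dt}\,ss^\top+\frac{q(2u)}{2\dt}\,(Js)(Js)^\top\succeq0 .
\]
Both are smooth and compactly supported. A positive semidefinite $C^2$ matrix field on $\R^d$ with bounded second derivatives has a Lipschitz square root \cite[Theorem 5.2.3]{SV}. Hence \eqref{eq:phibe} is the HJB equation of a control problem with bounded Lipschitz data, and it has a unique solution.

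Write $\hat\mL=\hat b_i\cdot\nb+\frac12\hat\Sigma_i:\nb^2$. The formulas above give $2\hat b_i\cdot s+\tr\hat\Sigma_i=0$. So, for $F\in C^2$ and $|s|\le2$,
\begin{equation}\label{eq:radial}
\hat\mL\big[F(|s|^2)\big]=2\,(s^\top\hat\Sigma_is)\,F''(|s|^2)=\mu|s|^4F''(|s|^2).
\end{equation}

\textbf{The lower bound.} Since $\max_ar=\beta V^*$, equation \eqref{eq:phibe} reads $\beta(\hV-V^*)=\hat\mL\hV$. Let $\theta=\sqrt{\mu/\beta}$, and take $\dt$ so small that $\theta\le\frac12$. On the annulus $\Omega=\{s:\big||s|^2-1\big|\le\theta\}$ consider
\[
\phi(s)=\frac{(|s|^2-1)^2}{2\beta\theta}.
\]
By \eqref{eq:radial}, $\hat\mL\phi=\theta|s|^4\ge\theta/4$ on $\Omega$. The function $V^*-\phi$ equals $0$ on the unit circle and $\theta/(2\beta)$ on $\partial\Omega$.

Suppose that $\nrm{\hV-V^*}<\theta/(4\beta)$. Then $\hV-\phi$ is smaller on the unit circle than anywhere on $\partial\Omega$, so it attains its minimum over $\Omega$ at an interior point. There the supersolution inequality gives $\beta(\hV-V^*)\ge\hat\mL\phi\ge\theta/4$, a contradiction. Hence
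\[
\nrm{\hV-V^*}\ge\frac\theta{4\beta}=\frac{\sqrt\mu}{4\beta^{3/2}},
\]
and \eqref{eq:mu} completes the proof.
\end{proof}

\subsection{Integrability in Dynkin's formula}\label{pf:dynkin}
Since $b$ and $\sigma$ are bounded, $\sup_{t\le T}|s_t|$ has moments of all orders. Localization and dominated convergence then give $\frac d{dt}\E F(s_t)=\E\,\mL F(s_t)$ whenever $F\in C^2$ and both $F$ and $\mL F$ have polynomial growth.

For the two functions $f$ in Appendix~\ref{pf:coef}, Assumption~\ref{ass} shows that $\mL f$ and $\mL^{i+1}f$ grow at most linearly. It does not mention the iterates in between, whose integrability is left implicit in \cite{ZZZ}. The next lemma, applied to suitable multiples of the entries of $\mL f$, shows that they also grow at most linearly. So no further hypothesis is needed. The proof is the weighted absorption argument familiar from interior interpolation inequalities \cite{GT}.

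\begin{lemma}
Fix an action, and suppose that $f_k=\mL^kf_0$ is $C^2$ for $0\le k<i$. If $|f_0|\le1$ and $|f_i|\le1$ on the closed unit ball around $x_0$, then $|f_k(x_0)|\le C$ for $0<k<i$, where $C$ depends only on $i$, $d$, $\nrm b$ and $\nrm\Sigma$.
\end{lemma}

\begin{proof}
Let $\zeta(x)=1-|x-x_0|$ and $\theta\in(0,1)$. Let $N<\infty$ be the maximum of $(\theta\zeta^2)^k|f_k|$ over the ball and over $0<k<i$. The constants $C\ge1$ below do not depend on $\theta$.

Fix $s$ with $\zeta(s)>0$ and put $T=\theta\zeta(s)^2$. Start the diffusion at $s$, and let $\tau$ be its exit time from the ball of radius $\zeta(s)/2$ around $s$. On this ball $T^k|f_k|\le4^kN$ for $0<k<i$. By Chebyshev's inequality,
\[
\mathbb P(\tau\le T)\le4\,\zeta(s)^{-2}\,\E|s_{T\wedge\tau}-s|^2\le C\theta .
\]
For $0\le u\le T$, the process $\sum_{k<i}(u-t)^kf_k(s_t)/k!$ has drift $(u-t)^{i-1}f_i(s_t)/(i-1)!$, and its terms with $k\ge1$ vanish at $t=u$. Stopping at $u\wedge\tau$ and taking expectations gives
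\[
\Big|\sum_{k<i}\frac{u^k}{k!}f_k(s)\Big|\le2+C\theta N\qquad(0\le u\le T).
\]
All norms on polynomials of degree less than $i$ in $u/T\in[0,1]$ are equivalent, so $T^k|f_k(s)|\le C(1+\theta N)$. Taking the supremum over $s$ and $k$ gives $N\le C(1+\theta N)$. With $\theta=1/(2C)$ we obtain $N\le2C$, and therefore $|f_k(x_0)|\le(2C)^{k+1}$.
\end{proof}

\end{document}
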